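# Estimating a monotone density when censoring depends on the lifetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual life of an item found in service in a stationary renewal process has a decreasing density $f$. We study the estimation of $f$ when the age of the item is recorded and the residual life is right censored. The censoring variable may depend in any way on the total lifetime but, given the lifetime, not on the age. For every censoring distribution $G$ and every sample size $n\ge8$, we determine the minimax $L_1$ risk on an interval $[a,2a]$ up to absolute constants, with no smoothness assumptions. The risk ranges from $n^{-1/3}$ to $n^{-1/2}$, and it is of order $n^{-1/2}$ if and only if $\int_0^1G(y)^{1/2}y^{-3/2}\,dy<\infty$. One estimator attains it for all $G$. It comes with pointwise confidence intervals that are valid in finite samples throughout the model and whose average length has the minimax order. Under local smoothness and positivity conditions we also find the exact local asymptotic minimax constant, both at interior points and at the origin.

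*Key words and phrases.* Monotone density, dependent censoring, renewal process, length-biased sampling, minimax risk, adaptation, confidence interval.

## 1. Introduction

Let $V>0$ be the total lifetime of an item that is in service when an inspection starts. Let $A$ be its age at that moment and $X=V-A$ its residual life. The inspection can continue for a time $Y\in[0,\infty]$, with distribution function $G$. We observe $n$ independent copies of
$$(A,T,\delta),\qquad T=\min(X,Y),\qquad \delta=I\{X\le Y\}.$$
The only standing assumption is that
$$\text{given }(V,Y),\text{ the age }A\text{ is uniform on }(0,V).\tag{1.1}$$
The joint law of $(V,Y)$ is unrestricted. We describe it by the measure
$$Q(dv,dy)=v^{-1}P\{V\in dv,\,Y\in dy\},$$
which satisfies $\int v\,dQ=1$. Then $X$ has the decreasing density $f(x)=Q\{V>x\}\le1/x$. In a stationary renewal process with interarrival distribution $F_0$, we have $1-F_0(x)=f(x)/f(0)$.

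This is the sampling scheme that motivated Huang and Zhang (1994). They took $Y$ independent of $X$, did not use the age, and found the cube-root limit of the nonparametric maximum likelihood estimator (NPMLE) of $f$. Huang and Wellner (1995) treated the concave majorant of the product-limit estimator, and Westling and Carone (2020) allowed dependence through observed covariates. When ages are recorded, as in prevalent cohort studies, and $Y$ is independent of $(A,X)$, the likelihood is that of Vardi (1989). Asgharian and Wolfson (2005) proved root-$n$ weak convergence of its maximizer under further conditions on $G$.

All of these results need independent or conditionally independent censoring. Assumption (1.1) allows much more. It holds whenever the process is stationary and independent of $Y$ given some *unobserved* variable, such as the quality of the item or the conditions at its site. It does not cover an inspection that is stopped because failure is imminent.

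One standard estimator remains valid under (1.1). The ages also have density $f$, so Grenander's (1956) estimator can be applied to them, as in Keiding et al. (2002). This discards the inspection and gives the risk $n^{-1/3}$, which is minimax without follow-up [Birgé (1987)]. We ask how much the inspection is worth when its duration may be arbitrarily informative about the lifetime.

We answer this question for every $G$, up to absolute constants, for the $L_1$ loss on an interval away from the origin. We also give confidence intervals that need no assumption beyond (1.1). For locally smooth and positive joint densities we obtain sharp constants. These include the constant at the origin, where Grenander-type estimators are inconsistent [Woodroofe and Sun (1993)] and where an estimate is needed to recover $F_0$.

Several ideas are borrowed. Dependent competing risks are not identifiable in general [Tsiatis (1975)], but variation that shifts one risk against the other can identify them. This is due to Heckman and Honoré (1989, 1990); see Tedesco (2026) for recent estimation theory with an excluded covariate and an Archimedean copula. Here the age supplies the variation. Our choice of estimating functions is an instance of Thomson's principle of least energy [Doyle and Snell (1984)]. Confidence limits based on one-sided bias under a shape constraint appear in Hengartner and Stark (1995). A normal limit at the rate $(n/\log n)^{1/2}$ also occurs in Wicksell's problem [Groeneboom and Jongbloed (1995)].

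## 2. Main results

We measure the $L_1$ error on $[1,2]$. A change of the time unit turns $[a,2a]$ into this interval, replaces $G$ by $G(a\,\cdot)$ and leaves the error unchanged. Any compact subinterval of $(0,\infty)$ is covered by finitely many such intervals.

For a distribution or subdistribution function $G$, define
$$\tau_n(G)=\inf\{y\in(0,1]:n^2y^3G(y)^5\ge1\},$$
with $\tau_n(G)=1$ if the set is empty, and
$$R_n(G)=\frac1{\sqrt n}\left(1+\int_{\tau_n(G)}^1\sqrt{\frac{G(y)}{y^3}}\,dy\right)^{1/2}.\tag{2.1}$$
Let $H_0(y)=P\{T\le y,\delta=0\}$. Since $H_0\le G$, we have $R_n(H_0)\le R_n(G)$. Let $\mathcal Q(G)$ be the set of all $Q$ under which $Y$ has distribution function $G$.

**Theorem 1.** *Assume (1.1). There are absolute constants $0<c<C<\infty$ such that the following hold for all $n\ge8$.*

*(i) The decreasing estimator $\hat f_n$ of Section 4, which uses no knowledge of $Q$ or $G$, satisfies*
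$$E_Q\int_1^2|\hat f_n-f|\,dx\le CR_n(H_0)\le CR_n(G)\qquad\text{for every }Q.$$

*(ii) For every $G$ and every estimator $f_n^*$, even one that uses $G$,*
$$\sup_{Q\in\mathcal Q(G)}E_Q\int_1^2|f_n^*-f|\,dx\ge cR_n(G).$$

Evaluating (2.1) gives the next statement.

**Corollary 1.** *The minimax risk in Theorem 1 is $O(n^{-1/2})$ if and only if*
$$\int_0^1G(y)^{1/2}y^{-3/2}\,dy<\infty.$$
*If $G(y)\asymp y^\beta$ as $y\downarrow0$, its order is*
$$n^{-(1+3\beta)/(3+5\beta)}\ \ (0\le\beta<1),\qquad (n^{-1}\log n)^{1/2}\ \ (\beta=1),\qquad n^{-1/2}\ \ (\beta>1).$$

Thus only the frequency of very short inspections affects the rate. An atom of $G$ at zero, however small, brings back the cube-root rate. If every inspection is allowed some fixed positive time, however short, the rate is parametric.

The bias of our estimator can be bracketed from the data, which leads to confidence intervals. Let $Q_G$ be the member of $\mathcal Q(G)$ in which $Y$ is independent of $(A,X)$ and $F_0$ is uniform on $(0,3)$.

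**Theorem 2.** *Assume (1.1), and let $n\ge8$ and $0<\alpha\le1/4$. There are absolute constants $c,C>0$ such that the following hold.*

*(i) The intervals $I_n(x)$ of Section 4 satisfy, for every $Q$,*
$$P_Q\{f(x)\in I_n(x)\}\ge1-\alpha\quad(1\le x\le2),\qquad E_Q\int_1^2|I_n(x)|\,dx\le C\log(4/\alpha)\,R_n(H_0).$$

*(ii) If intervals $I_n^*(x)$ have coverage at least $1-\alpha$ for all $x\in[1,2]$ and all $Q\in\mathcal Q(G)$, then*
$$E_{Q_G}\int_1^2|I_n^*(x)|\,dx\ge cR_n(G).$$

By (ii), protection against dependence costs the length $R_n(G)$ even at a law under which censoring is independent.

The ages cannot be dispensed with.

**Example 1.** Let $Q$ put mass $1/4$ at each of $(2,1)$ and $(2,\infty)$, so that censoring is independent. Let $Q'$ put masses $1/8,1/8,1/4$ at $(3/2,1),(5/2,1),(2,\infty)$. The two laws give the same $G$ and the same distribution of $(T,\delta)$. However, $f(7/4)$ equals $1/2$ under $Q$ and $3/8$ under $Q'$.

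We turn to sharp constants. Put $S(v,y)=Q\{V>v,Y\ge y\}$, so that $f=S(\cdot,0)$. Call $Q$ *regular at* $x\ge0$ if, on some rectangle $[(x-\varepsilon)^+,x+\varepsilon]\times[0,\varepsilon]$, the function $S$ is finite and continuously differentiable and has a continuous positive mixed derivative $q=\partial_v\partial_yS$. Write
$$p_0=-\partial_yS,\qquad p_1=-\partial_vS,\qquad \lambda_j=p_j(x,0),\qquad \kappa=(\lambda_0/\lambda_1)^{1/2}.$$
Both $\lambda_j$ are positive, and $\lambda_1=|f'(x)|$. Under independence, $\lambda_0=f(x)G'(0)$. Define
$$\sigma^2(x)=\frac{\sqrt{\lambda_0\lambda_1}}{4\pi}\quad(x>0),\qquad \sigma^2(0)=\frac{\sqrt{\lambda_0\lambda_1}}{4\arctan\kappa}+\frac{\lambda_1}4.\tag{2.2}$$

Suppose $Q$ is regular at distinct points $x_1,\dots,x_m$, and fix the corresponding rectangles. For $Q'$ regular on the same rectangles, let $d(Q',Q)$ be the supremum over them of $|q'-q|+|p_0'-p_0|+|p_1'-p_1|$, where primes refer to $Q'$. Write
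$$\mathbf f(Q')=(Q'\{V>x_j\})_{j\le m},\qquad \Sigma=\operatorname{diag}(\sigma^2(x_1),\dots,\sigma^2(x_m)).$$

**Theorem 3.** *Assume (1.1), and let $Q$ be regular at distinct points $x_1,\dots,x_m\in[0,\infty)$.*

*(i) The estimator $\tilde{\mathbf f}_n=(\tilde f_n(x_j))_{j\le m}$ of Section 6, which uses no knowledge of $Q$, satisfies*
$$(n/\log n)^{1/2}\{\tilde{\mathbf f}_n-\mathbf f(Q_n)\}\to_{\mathcal D}N(0,\Sigma)$$
*under every sequence $Q_n$ with $d(Q_n,Q)\to0$.*

*(ii) Let $\ell\ge0$ be symmetric with closed convex sublevel sets. For all estimators $\mathbf f_n^*$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \sup_{d(Q',Q)\le\varepsilon}E_{Q'}\,\ell\big((n/\log n)^{1/2}\{\mathbf f_n^*-\mathbf f(Q')\}\big)\ge E\,\ell(N(0,\Sigma)).$$

For bounded continuous $\ell$, part (i) shows that the bound in (ii) is attained as $\varepsilon\downarrow0$. The delta method gives a result for the interarrival distribution.

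**Corollary 2.** *If $Q$ is regular at $0$ and at $x>0$, then $\tilde F_{0n}(x)=1-\tilde f_n(x)/\tilde f_n(0)$ satisfies*
$$\Big(\frac n{\log n}\Big)^{1/2}\{\tilde F_{0n}(x)-F_0(x)\}\to_{\mathcal D}N\Big(0,\ \frac{\sigma^2(x)+\{1-F_0(x)\}^2\sigma^2(0)}{f(0)^2}\Big).$$

**Example 2.** In the simulation design of Huang and Zhang, $X$ and $Y$ are independent unit exponentials, so $S(v,y)=e^{-v-y}$. Then $\sigma^2(x)=e^{-x}/(4\pi)$ for $x>0$, and $\sigma^2(0)=1/\pi+1/4$.

Section 3 contains the identity on which the estimators rest. Section 4 proves part (i) of Theorems 1 and 2, and Section 5 proves part (ii) of both. Theorem 3 is proved in Section 6. In Sections 4 and 5, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. An identity for the exit point

An item leaves observation at the point $Z=(A+T,T)$ of the wedge $\Omega=\{(v,y):0\le y<v\}$. For a pair $\psi=(\psi_0,\psi_1)$ of bounded Borel functions on $\Omega$, define
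$$J_\psi(v,y)=\int_{y'}^v\psi_0(u,y')\,du+\int_0^{y'}\psi_1(v,t)\,dt,\qquad y'=\min(v,y).\tag{3.1}$$
This is the flux of the vector field $(\psi_1,\psi_0)$ through the path that runs horizontally from the diagonal to $(v,y')$ and then vertically down to the axis.

**Lemma 1.** *We have $E\psi_\delta(Z)=\int J_\psi\,dQ$. Equivalently, on $\Omega$,*
$$\begin{aligned}P\{Z\in(dv,dy),\delta=0\}&=Q\{V>v,Y\in dy\}\,dv,\\ P\{Z\in(dv,dy),\delta=1\}&=Q\{V\in dv,Y\ge y\}\,dy.\end{aligned}\tag{3.2}$$

**Proof.** By (1.1), $(A,V,Y)$ has law $I\{0<a<v\}\,da\,Q(dv,dy)$. Fix $(v,y)$. If $a<v-y'$, the item is censored and $Z=(a+y',y')$. If $a>v-y'$, it fails and $Z=(v,v-a)$. Integration over $a$ gives (3.1), and Fubini's theorem gives (3.2). □

Suppose that $\psi_0=\partial_v\Theta$ and $\psi_1=-\partial_y\Theta$, where $\Theta$ is absolutely continuous along the path. Then
$$J_\psi(v,y)=\Theta(v,0)-\Theta(y',y').\tag{3.3}$$
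If $\Theta$ vanishes on the diagonal, the flux does not depend on $y$. This is why the dependence between $V$ and $Y$ causes no bias. The indicator $I\{v>x\}$ has no Lipschitz extension $\Theta$, so we shall approximate it one scale at a time.

For $h>0$ put $e_h(y)=(1-y/h)^+$. For a bounded function $\varphi$ vanishing on $[0,h]$, define two pairs $(\psi_0,\psi_1)$ by
$$\mathsf A[\varphi,h]=\big(\varphi'(v)e_h(y),\ h^{-1}\varphi(v)I\{y<h\}\big),\qquad \mathsf B[\varphi,h]=\big(0,\ h^{-1}\varphi(v)I\{y<h\}\big).$$
In the first, $\varphi$ is continuous and piecewise linear, and $\varphi'$ is its right derivative. By (3.3) with $\Theta=\varphi(v)e_h(y)$, and directly from (3.1),
$$J_{\mathsf A[\varphi,h]}=\varphi(v),\qquad J_{\mathsf B[\varphi,h]}=\varphi(v)\{1-e_h(y)\}.\tag{3.4}$$

## 4. An adaptive estimator and confidence limits

For $k\ge0$ put
$$y_k=4^{-k},\qquad \gamma_k=(n^2y_k^3)^{-1/5}.$$
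Let $\hat H$ be the empirical version of $H_0$ from the first $n_1=\lfloor n/2\rfloor$ observations. Let $K$ be the first $k\ge1$ with $\hat H(y_k)\le2\gamma_k$. For $1\le k\le K$ define
$$\Gamma_k=\max\{\hat H(y_k)/2,\gamma_k\},\qquad w_k=(y_k\Gamma_k)^{1/2},\qquad s_k=\frac{\Gamma_k}{w_k}=\frac{w_k}{y_k}.$$

We have $\Gamma_K=\gamma_K$. If $K\ge2$, then $\gamma_K=4^{3/5}\gamma_{K-1}\le4^{3/5}\Gamma_{K-1}$. If $K=1$, then $\gamma_K\le1$ because $n\ge8$. It follows that
$$w_1\le\tfrac12,\qquad w_{k+1}\le4^{-1/5}w_k,\qquad \Gamma_K\le2,\qquad s_K\le4\max(1,s_{K-1}),\tag{4.1}$$
where $s_0=1$. Moreover $nw_K^3\Gamma_K=1$, so that
$$w_K\Gamma_K=(s_K/n)^{1/2}.\tag{4.2}$$

Fix $x\in[1,2]$. Let $r_k^-$ be the ramp that rises linearly from $0$ to $1$ on $[x,x+w_k]$ and is constant on either side. Let $r_k^+$ be the corresponding ramp on $[x-w_k,x]$, and put $r_0^\pm=0$. Define
$$\psi^\pm=\sum_{k=1}^K\mathsf A[r_k^\pm-r_{k-1}^\pm,\,y_k]+\mathsf B[I_{(x,\infty)}-r_K^\pm,\,y_K].\tag{4.3}$$
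All the functions of $v$ here vanish on $[0,1/2]$, so (3.4) applies and gives
$$J_{\psi^\pm}(v,y)=I\{v>x\}+e_{y_K}(y)\big(r_K^\pm(v)-I\{v>x\}\big).\tag{4.4}$$
Let $E'$ denote expectation given the first $n_1$ observations. Since $r_K^-\le I_{(x,\infty)}\le r_K^+$, Lemma 1 shows that, for every $Q$,
$$E'\psi^-_\delta(Z)\le f(x)\le E'\psi_\delta^+(Z).\tag{4.5}$$

Let $\bar\psi^\pm(x)$ and $\hat v^\pm(x)$ be the mean and the unbiased sample variance of $\psi^\pm_\delta(Z)$ over the remaining $n_2=n-n_1$ observations. Let $M$ be the largest of the supremum norms of the $\psi^\pm_j$, and put $L=\log(4/\alpha)$.

We define $\hat f_n$ to be the decreasing rearrangement on $[1,2]$ of the positive part of $\bar\psi^-$. The confidence interval is
$$I_n(x)=[\bar\psi^--D^-,\ \bar\psi^++D^+],\qquad D^\pm=\Big(\frac{2L\hat v^\pm}{n_2}\Big)^{1/2}+\frac{14ML}{3(n_2-1)},$$
taken to be empty if its endpoints are in the wrong order.

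**Lemma 2.** *For either sign, every $Q$ and every value of the first $n_1$ observations,*
$$\int_1^2|E'\psi^\pm_\delta(Z)-f(x)|\,dx\le8w_KH_0(y_K),\tag{4.6}$$
$$\int_1^2E'\psi_\delta^\pm(Z)^2\,dx\le C\Big\{1+\sum_{k=1}^K\Big(\frac{H_0(y_k)}{w_k}+s_k\Big)\Big\},\tag{4.7}$$
$$M/n\le Cw_K\Gamma_K.\tag{4.8}$$

**Proof.** We omit the sign. By (4.4), the bias at $x$ is at most $Q\{|V-x|\le w_K,\,Y\le y_K\}$ in absolute value. Its integral over $[1,2]$ is at most $2w_KQ\{V\ge1/2,Y\le y_K\}$. Since $y_K\le1/4$,
$$H_0(y_K)=\int(v-y)^+I\{y\le y_K\}\,dQ\ge\tfrac14Q\{V\ge\tfrac12,\,Y\le y_K\}.$$
This proves (4.6).

From (4.3),
$$|\psi_0|\le2\sum_{k=1}^Kr_k'(v)I\{y\le y_k\},\qquad |\psi_1|\le4+4\sum_{k=1}^K\frac{I\{|v-x|\le w_k,\ y<y_k\}}{y_k}.\tag{4.9}$$
For $k\le l$ and fixed $v$, we have $\int r_k'(v)r_l'(v)\,dx\le1/w_k$. The censored observations therefore contribute to (4.7) at most
$$8\sum_{k\le l}\frac{H_0(y_l)}{w_k}\le C\sum_l\frac{H_0(y_l)}{w_l},$$
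by the geometric decrease in (4.1). By (3.2),
$$P\{\delta=1,\ A+T\ge\tfrac12,\ T<y\}\le yQ\{V\ge\tfrac12\}\le2y.$$
The uncensored observations therefore contribute at most
$$C+C\sum_{k\le l}\frac{w_ly_l}{y_ky_l}\le C+C\sum_l\frac{w_l}{y_l}.$$
This proves (4.7).

Finally, (4.9) gives $M\le C(w_K^{-1}+y_K^{-1})$. The relation $nw_K^3\Gamma_K=1$ yields $1/(nw_K)=w_K^2\Gamma_K$ and $1/(ny_K)=w_K\Gamma_K^2$. Now (4.8) follows from (4.1). □

**Proof of Theorem 1(i).** Let $k_n=O(\log n)$ be the first $k\ge1$ with $\gamma_k\ge1/2$, so that $K\le k_n$. Let $\mathcal E$ be the event that, for all $1\le k\le k_n$,
$$\hat H(y_k)\le2\max\{H_0(y_k),\gamma_k\},\qquad H_0(y_k)\le2\max\{\hat H(y_k),\gamma_k\}.$$
By the binomial Chernoff bounds, each inequality fails with probability at most $\exp(-n_1\gamma_k/4)$. Since $\gamma_k\ge n^{-2/5}$,
$$P(\mathcal E^c)\le C\exp(-cn^{3/5}).$$

On $\mathcal E$ we have $H_0(y_k)\le4\Gamma_k$ for $k\le K$. For $k<K$ we also have $\gamma_k<\Gamma_k\le H_0(y_k)$. The latter implies $y_k\ge\tau_n(H_0)$ and
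$$s_k\le\sqrt{H_0(y_k)/y_k}\le\int_{y_k}^{y_{k-1}}\sqrt{H_0(y)/y^3}\,dy.$$
Together with (4.1), this gives
$$1+\sum_{k=1}^Ks_k\le CnR_n(H_0)^2\qquad\text{on }\mathcal E.\tag{4.10}$$
Lemma 2, (4.2), (4.10) and the Cauchy–Schwarz inequality now show that, on $\mathcal E$,
$$E'\int_1^2|\bar\psi^\pm-f|\,dx\le CR_n(H_0).\tag{4.11}$$
Off $\mathcal E$ we still have $M\le Cn$ by (4.8). That event therefore contributes at most $CnP(\mathcal E^c)\le Cn^{-1/2}$ to the risk.

Taking the positive part does not increase the $L_1$ distance to $f$. Neither does decreasing rearrangement, since $f$ is decreasing [see Chernozhukov, Fernández-Val and Galichon (2009)]. □

**Proof of Theorem 2(i).** We use Theorem 4 of Maurer and Pontil (2009). For $N\ge2$ iid variables in $[0,1]$ with sample variance $\hat v$, it states that with probability at least $1-\eta$ the expectation exceeds the sample mean by no more than
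$$\{2\hat v\log(2/\eta)/N\}^{1/2}+\frac{7\log(2/\eta)}{3(N-1)}.$$
Apply this conditionally, with $\eta=\alpha/2$, to $(M+\psi^+_\delta(Z))/(2M)$ and to $(M-\psi^-_\delta(Z))/(2M)$. Coverage follows from (4.5).

The length of $I_n(x)$ is at most $|\bar\psi^+-f|+|\bar\psi^--f|+D^++D^-$. On $\mathcal E$, the conditional expectation of its integral is at most $CLR_n(H_0)$, by (4.2), (4.7), (4.8), (4.10) and (4.11). Off $\mathcal E$ the length is at most $CLn$, which is negligible as before. □

## 5. Lower bounds

Fix $G$. The law $Q_G$ is $q_*\,dv\,G(dy)$ on $0<v<3$, where $q_*=2/9$. Its density $f_*(v)=q_*(3-v)$ is at least $q_*$ on $[1,2]$. We perturb $Q_G$ on all scales simultaneously, keeping $G$ fixed. Throughout, $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and we use the fact that $\mathsf h$ dominates the total variation distance.

**Proof of Theorems 1(ii) and 2(ii).**

*Step 1. The scales.* Put $G_k=G(y_k)$. Let $K$ now be the largest $k\ge1$ with $G_k\ge\gamma_k$, or $0$ if there is none. For $1\le k\le K$ put
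$$w_k=(y_kG_k)^{1/2},\qquad s_k=G_k/w_k=w_k/y_k.$$
Then $w_k\le1/2$, $w_{k+1}\le w_k/2$ and $nw_k^3G_k\ge8^{K-k}$. Since $\tau_n(G)\ge y_{K+1}$, splitting the integral in (2.1) at the points $y_k$ gives
$$nR_n(G)^2\le3+2\sum_{k=1}^Ks_k.\tag{5.1}$$

Let $a(v)=\sin2\pi v$ on $[1,2]$ and $a=0$ elsewhere. Compare $Q_G$ with
$$\{q_*-cn^{-1/2}a'(v)\}\,dv\,G(dy),\qquad 0<v<3.$$
This law belongs to $\mathcal Q(G)$, and its density is $f_*+cn^{-1/2}a$. For small $c$, the two sample distributions are within $1/4$ in total variation, even if $(A,V,Y)$ is observed. The usual two-point argument gives both lower bounds with $n^{-1/2}$ in place of $R_n(G)$. By (5.1), it remains to prove them with $(\sum s_k/n)^{1/2}$ when $K\ge1$.

*Step 2. The alternatives.* For $1\le j\le\lfloor1/w_k\rfloor$, let $a_{kj}(v)=\sin\{2\pi(v-1)/w_k\}$ on $[1+(j-1)w_k,\,1+jw_k]$ and $a_{kj}=0$ elsewhere. Put $\varepsilon_k=c_0(s_k/n)^{1/2}$. For $\theta=(\theta_{kj})$ with entries in $[-1,1]$, define
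$$Q_\theta=Q_G-\sum_{k,j}\theta_{kj}\,\varepsilon_k\,a_{kj}'(v)\,dv\ \frac{I\{y\le y_k\}}{G_k}\,G(dy).$$
The density of the perturbation with respect to $dv\,G(dy)$ is bounded by
$$\sum_k\frac{2\pi\varepsilon_k}{w_kG_k}=2\pi c_0\sum_k(nw_k^3G_k)^{-1/2}\le Cc_0.$$
Choose the absolute constant $c_0$ so that $Q_\theta\ge Q_G/2$. Because $\int va_{kj}'\,dv=-\int a_{kj}\,dv=0$, we have $Q_\theta\in\mathcal Q(G)$. Its density is
$$f_\theta=f_*+\sum_{k,j}\theta_{kj}\varepsilon_ka_{kj}.$$

Let $P_\theta$ be the law of $(Z,\delta)$ under $Q_\theta$. By (3.2), its censored and uncensored parts have densities
$$f_*(v)+\sum\theta_{kj}\varepsilon_ka_{kj}(v)\frac{I\{y\le y_k\}}{G_k}\qquad\text{and}\qquad q_*\{1-G(y-)\}-\sum\theta_{kj}\varepsilon_ka_{kj}'(v)b_k(y)$$
for $y<v<3$, with respect to $dv\,G(dy)$ and $dv\,dy$ respectively. Here $b_k(y)=G([y,y_k])/G_k$, which is at most $1$ and vanishes for $y>y_k$. Considering the cases $G_k\ge1/2$ and $G_k<1/2$ separately shows that
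$$b_k(y)\le2\{1-G(y-)\}.\tag{5.2}$$

*Step 3. A shift that moves $f(x)$.* Put $a_k=\sum_ja_{kj}$ and $\Delta(x)^2=\sum_k\varepsilon_k^2a_k(x)^2$. Fix $x$ with $\Delta(x)>0$, and for a small absolute constant $c_1$ put
$$t_{kj}=c_1\varepsilon_ka_{kj}(x)/\Delta(x).$$
At most one entry $t_k$ is nonzero on each level $k$. We have $\sum t_k^2=c_1^2$ and
$$f_{\theta+t}(x)-f_\theta(x)=c_1\Delta(x).$$

Suppose both $\theta$ and $\theta+t$ have entries in $[-1,1]$. Both laws dominate $P_0/2$, so
$$\mathsf h^2(P_\theta,P_{\theta+t})\le\int\frac{(dP_{\theta+t}-dP_\theta)^2}{dP_0}.$$
For $k\le l$ and any cells $i,j$, we have $\int|a_{ki}a_{lj}|\le w_l$ and $\int|a_{ki}'a_{lj}'|\le C/w_k$. Expanding the square and using (5.2), we obtain
$$\mathsf h^2(P_\theta,P_{\theta+t})\le C\sum_{k\le l}|t_kt_l|\,\varepsilon_k\varepsilon_l\Big(\frac{w_l}{G_k}+\frac{y_l}{w_k}\Big).$$
The two expressions for $s_k$ give
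$$\sqrt{s_ks_l}\,\frac{w_l}{G_k}=\Big(\frac{w_lG_l}{w_kG_k}\Big)^{1/2},\qquad \sqrt{s_ks_l}\,\frac{y_l}{w_k}=\Big(\frac{w_ly_l}{w_ky_k}\Big)^{1/2},$$
and both are at most $2^{-(l-k)/2}$. Hence
$$\mathsf h^2(P_\theta^n,P_{\theta+t}^n)\le n\,\mathsf h^2(P_\theta,P_{\theta+t})\le C\sum_{k\le l}|t_kt_l|\,2^{-(l-k)/2}\le Cc_1^2.\tag{5.3}$$

*Step 4. Conclusion.* We shift a smooth prior, an $L_1$ analogue of the van Trees argument [Gill and Levit (1995)]. Let $\Pi$ be the density under which the $\theta_{kj}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. The square root of this density has a square-integrable derivative on the line, so $\mathsf h^2(\Pi,\Pi(\cdot+t))\le Cc_1^2$.

Consider the two joint laws of parameter and data,
$$\mu=\Pi(\theta)\,d\theta\,P_\theta^n,\qquad \mu'=\Pi(\theta+t)\,d\theta\,P_{\theta+t}^n.$$
By (5.3), $\mathsf h^2(\mu,\mu')\le Cc_1^2$. Choose $c_1$ so that this bound and the bound in (5.3) are at most $1/16$. A change of variables shows that the Bayes risk of $f_n^*(x)$ equals both
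$$\int|f_n^*(x)-f_\theta(x)|\,d\mu\qquad\text{and}\qquad\int|f_n^*(x)-f_\theta(x)-c_1\Delta(x)|\,d\mu'.$$
Since $\int\min(d\mu,d\mu')\ge3/4$, this risk is at least $3c_1\Delta(x)/8$.

Now $\Delta^2\le\sum\varepsilon_k^2$ and $\int_1^2a_k^2\ge1/4$. Therefore
$$\int_1^2\Delta\,dx\ge\frac{\int_1^2\Delta^2\,dx}{(\sum\varepsilon_k^2)^{1/2}}\ge\frac{c_0}4\Big(\frac1n\sum_ks_k\Big)^{1/2}.\tag{5.4}$$
The prior does not depend on $x$, so integration over $x$ proves Theorem 1(ii).

For Theorem 2(ii), apply (5.3) with $\theta=0$. Under $Q_G$, the interval $I_n^*(x)$ contains both $f_*(x)$ and $f_*(x)+c_1\Delta(x)$ with probability at least $1-2\alpha-1/4\ge1/4$. Its expected length is thus at least $c_1\Delta(x)/4$, and (5.4) completes the proof. □

## 6. Asymptotic distribution and the sharp constant

The ramps of Section 4 lose a constant factor. To remove it we use a harmonic function in (3.3). In this section $h=n^{-1/4}$, $n$ is large, and constants may depend on $Q$ and the points $x_j$.

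Fix $x\ge0$ and $\kappa>0$. Put $z=v+i\kappa y$ and $\vartheta=\arctan\kappa$, so that the closure of $\Omega$ becomes the sector $0\le\arg z\le\vartheta$. Define
$$\Theta(v,y)=1-\pi^{-1}\arg\big(z^{\pi/\vartheta}-x^{\pi/\vartheta}\big),\qquad\arg\in[0,\pi],$$
with $\Theta(x,0)=0$. Then $0\le\Theta\le1$, $\Theta(v,0)=I\{v>x\}$ and $\Theta(v,v)=0$.

Outside any neighborhood of $(x,0)$, the function $\Theta$ is continuously differentiable with bounded gradient. Near that point, write $z-x=\rho e^{i\phi}$. Then
$$\Theta=1-\phi/\omega+\text{a function with bounded gradient},\tag{6.1}$$
where $\omega=\pi$ if $x>0$ and $\omega=\vartheta$ if $x=0$. These bounds are locally uniform in $\kappa$.

Put $\psi=(\partial_v\Theta,-\partial_y\Theta)$ outside a small set $B$, and modify it on $B$ as follows.

- If $x>0$, let $B=[x-h,x+h]\times[0,h]$ and
$$\psi_0=\frac{\Theta(x+h,y)-\Theta(x-h,y)}{2h},\qquad\psi_1=\frac{\Theta(v,0)-\Theta(v,h)}h.$$
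- If $x=0$, let $B=\Omega\cap\{v\le h\}$ and
$$\psi_0=\frac{\Theta(h,y)}{h-y},\qquad\psi_1=\frac{I\{v>h^2\}}v.$$

On $B$ these functions are $O(1/h)$, except for the last, which is at most $h^{-2}$.

**Lemma 3.** *For $x\ge2h$,*
$$|E\psi_\delta(Z)-f(x)|\le Q(B).$$
*For $x=0$ and $f(0)<\infty$,*
$$|E\psi_\delta(Z)-f(0)|\le Q(B)+Q\{V\le h^2\}.$$

**Proof.** Let $x\ge2h$. If $(v,y)\notin B$, each segment of the path in (3.1) either misses $B$ or crosses it completely. The difference quotients reproduce the increment of $\Theta$ over a complete crossing. As in (3.3), we therefore get $J_\psi=I\{v>x\}$.

If $(v,y)\in B$, then $J_\psi-\Theta(v,0)$ equals a convex combination of $\Theta(x-h,y)$ and $\Theta(x+h,y)$, minus a convex combination of $\Theta(v,0)$ and $\Theta(v,h)$. It thus lies in $[-1,1]$.

For $x=0$, the same reasoning gives $J_\psi=1$ if $v>h$. If $v\le h$ and $y\ge v$, then $J_\psi=I\{v>h^2\}$. On $B$ we have $0\le J_\psi\le2$. In both cases Lemma 1 completes the proof. □

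To choose $\kappa$, use the first $n_0=\lceil n/\log n\rceil$ observations. Let $N_j$ count those with $\delta=j$ and $Z\in B$, and put
$$\hat\kappa^2=\frac{1+N_0}{1+N_1}.$$
The estimator $\tilde f_n(x)$ is the mean of $\psi_\delta(Z)$, constructed with $\hat\kappa$, over the other $n-n_0$ observations.

**Proof of Theorem 3(i).** Fix one of the points $x$. By (3.2), the censored and uncensored exit points have densities $p_{0,n}$ and $p_{1,n}$ near $(x,0)$. These converge uniformly to the continuous functions $p_0$ and $p_1$. The area of $B$ is of order $h^2$, and $n_0h^2\to\infty$. Hence $\hat\kappa\to\kappa=(\lambda_0/\lambda_1)^{1/2}$ in probability. By conditioning and passing to subsequences, we may treat $\hat\kappa$ as a deterministic sequence tending to $\kappa$.

By Lemma 3, the bias is $O(h^2)=o\{(n^{-1}\log n)^{1/2}\}$.

For the second moment, the complement of a fixed neighborhood of $(x,0)$ contributes $O(1)$. Within that neighborhood and outside $B$, (6.1) gives
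$$\psi_0=\frac{\sin\phi}{\omega\rho}+O(1),\qquad\psi_1=\frac{\hat\kappa\cos\phi}{\omega\rho}+O(1),\qquad dv\,dy=\frac{\rho\,d\rho\,d\phi}{\hat\kappa}.$$
Letting the neighborhood shrink slowly, we find that the contribution from outside $B$ is asymptotic to
$$\frac{\log(1/h)}{\omega^2}\int_0^\omega\Big(\frac{\lambda_0}\kappa\sin^2\phi+\lambda_1\kappa\cos^2\phi\Big)d\phi=\frac{\sqrt{\lambda_0\lambda_1}}\omega\log(1/h).$$
The set $B$ contributes $O(1)$ if $x>0$. If $x=0$, it contributes
$$O(1)+\int_{h^2}^hv^{-2}\int_0^vp_{1,n}\,dy\,dv\sim\lambda_1\log(1/h).$$
The mean is bounded and $\log(1/h)=\frac14\log n$. Thus $\operatorname{Var}\psi_\delta(Z)\sim\sigma^2(x)\log n$.

For two distinct points, at least one of the corresponding functions $\psi,\psi^*$ is bounded by a constant at each location. Hence
$$E|\psi_\delta\psi^*_\delta|\le C(E|\psi_\delta|+E|\psi_\delta^*|)=O(\sqrt{\log n}),$$
so the correlations tend to zero. Finally, $\sup|\psi|=O(\sqrt n)=o(\sqrt{n\log n})$. The Lindeberg theorem gives the result. □

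**Proof of Theorem 3(ii).** Fix a large constant $b$. Let $\eta_n$ be a twice continuously differentiable function with the following properties:

- $\eta_n=0$ on $(-\infty,b]$, and $\eta_n$ is constant on $[\log(1/h),\infty)$;
- $\eta_n'=1$ on $[b+1,\log(1/h)-1]$;
- $0\le\eta_n'\le1$ and $|\eta_n''|\le2$ everywhere.

For each point $x=x_j$, with its own $\lambda_0,\lambda_1,\kappa,\omega$ and $z$, define on the quadrant
$$u_j(v,y)=\frac{\sqrt{\lambda_0\lambda_1}}\omega\,\eta_n\Big(\log\frac1{|z-x|}\Big)+I\{x=0\}\,\lambda_1\,\eta_n\Big(\log\frac hv\Big)\chi(y).$$
Here $\chi$ is smooth, equals $1$ near $0$, and has small support. Choose $b$ and $\chi$ so that the $u_j$ have disjoint supports, contained in the respective rectangles, on which $q,p_0,p_1$ are bounded away from zero. When $x=0$, take also $e^{-b}\sqrt{1+\kappa^2}\le1$. The gradients of the two terms of $u_j$ then have disjoint supports in $\Omega$.

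We have $u_j(x_j,0)\sim\sigma^2(x_j)\log n$, and we claim that also
$$\iint_\Omega\Big\{\frac{(\partial_yu_j)^2}{p_0}+\frac{(\partial_vu_j)^2}{p_1}\Big\}dv\,dy\sim\sigma^2(x_j)\log n.\tag{6.2}$$
Indeed, since $\kappa^2=\lambda_0/\lambda_1$, the first term of $u_j$ contributes asymptotically
$$\frac{\lambda_0\lambda_1}{\omega^2}\cdot\frac{\omega}{\lambda_1\kappa}\log(1/h)=\frac{\sqrt{\lambda_0\lambda_1}}\omega\log(1/h).$$
The second term, when present, contributes asymptotically $\lambda_1\int_{h^2}^hv^{-1}dv=\lambda_1\log(1/h)$.

For $t\in\mathbb R^m$ put
$$W=(n\log n)^{-1/2}\sum_jt_ju_j,\qquad c_t=1+\int W(v,0)\,dv,\qquad Q_{n,t}=\frac{Q+\partial_v\partial_yW\,dv\,dy}{c_t}.$$
The first derivatives and the mixed derivative of $u_j$ are $O(h^{-2})=O(\sqrt n)$. Those of $W$ therefore tend to zero uniformly. Also $c_t=1+O\{(n\log n)^{-1/2}\}$.

It follows that, for large $n$, $Q_{n,t}$ is a law in the model, its function $S$ is $(S+W)/c_t$, and $d(Q_{n,t},Q)\to0$. Moreover,
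$$(n/\log n)^{1/2}\{\mathbf f(Q_{n,t})-\mathbf f(Q)\}\to\Sigma t.\tag{6.3}$$

By (3.2), the likelihood ratio of one observation is $(1+g)/c_t$, where
$$g=-(1-\delta)\frac{\partial_yW}{p_0}(Z)-\delta\,\frac{\partial_vW}{p_1}(Z)$$
on the support of $W$, and $g=0$ elsewhere. The function $g$ is linear in $t$. It satisfies $\sup|g|\to0$, $Eg=c_t-1=o(n^{-1/2})$ and, by (6.2), $nEg^2\to t^\top\Sigma t$. Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio of the sample is
$$t^\top\xi_n-\tfrac12t^\top\Sigma t+o_P(1),\qquad \xi_n\to_{\mathcal D}N(0,\Sigma).$$

The experiments are thus locally asymptotically normal with information $\Sigma$, and by (6.3) the parameter has derivative $t\mapsto\Sigma t$. The Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] states that the supremum, over finite sets of $t$, of the lower limit of the maximal risk is at least the expected loss of a centered normal vector with covariance $\Sigma\Sigma^{-1}\Sigma=\Sigma$. For each finite set of $t$, the laws $Q_{n,t}$ eventually satisfy $d(Q_{n,t},Q)\le\varepsilon$. This proves (ii). □
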